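\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{d_{\mathcal{G}}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf A Short Proof of the Stability and Near-Optimality Guarantee for Distributed Truncated Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed truncated predictive control (DTPC), every node of a networked linear system plans $k$ steps ahead on its own $\kappa$-hop neighborhood. Xu, Kar, and Qu proved that, for exact forecasts and large enough $k$ and $\kappa$, DTPC is input-to-state stable and its dynamic regret is exponentially small in $k$ and $\kappa$. The setting has smooth, strongly convex costs, uniformly stabilizable neighborhoods, and a graph of subexponential growth. We give a short, self-contained proof of their theorem, including its explicit thresholds and constants. The proof runs dual ascent on a node's problem and on the full offline problem. Both runs converge geometrically, and they agree at that node for the first $\lfloor\min(k,\kappa)/2\rfloor$ iterations. Stability then follows from a scalar recursion and regret from a telescoping sum. No perturbation theorem is invoked, and the original controllability assumption is not needed.
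\end{abstract}

\section{INTRODUCTION}

Power grids, buildings, and traffic networks are operated by many controllers, each of which sees a small part of the system and a short part of the future. Predictive Control (PC) adapts readily to both limits: a node can optimize over what it sees and ignore the rest. The cost of doing so has been studied along two lines.

The first line concerns \emph{spatial decay}. Solutions of graph-structured optimization problems are exponentially insensitive to distant data \cite{SAZ}, so the optimal linear-quadratic gain can be truncated to a $\kappa$-hop neighborhood at little cost \cite{Shin}. See \cite{Zhou} for a recent space-time version. The second line concerns \emph{temporal decay}. Perturbations of a finite-horizon control problem fade exponentially in time, which yields Input-to-State Stability (ISS) and regret bounds for centralized PC \cite{Lin21,Lin22}.

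Xu, Kar, and Qu \cite{XKQ} joined the two lines. Their main theorem gives ISS and exponentially small regret for a distributed truncated PC algorithm, $DTPC_k$. Its proof imports one decay theorem from each line and connects them through several intermediate trajectories. This raises a question: \emph{is there one elementary reason why truncation is harmless in both space and time, from which the whole theorem follows?}

\textbf{Contribution}: We give such a reason and use it to reprove \cite[Theorem 1]{XKQ}. For well-conditioned costs and stabilizable dynamics, dual ascent is a contraction, and each iteration carries information a bounded distance. A node's problem and the offline problem therefore have nearly the same solution at that node. The only outside tools are dynamic programming and textbook facts about smooth convex functions.

The argument gives somewhat more than the original theorem. It dispenses with controllability. Under subexponential growth, its thresholds and constants do not depend on the number of nodes. It also bounds the regret by the square of the per-step error. An appendix, which the main proof does not use, treats sufficiently small forecast errors.

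\textbf{Notation}: Norms are Euclidean for vectors and induced for matrices. A function is $L$-smooth if its gradient is $L$-Lipschitz. The convex conjugate of $g$ is $g^*(\omega):=\sup_z\{\langle\omega,z\rangle-g(z)\}$.

\section{Problem Setup and Preliminaries}

\subsection{Problem Setting}
The model is that of \cite{XKQ}. Let $\mathcal G$ be a connected undirected graph with node set $\mathcal V$, $N\ge2$ nodes, and distance $\dist$. Vectors and matrices are split into node blocks $x[i]$ and $A[i,j]$. The state evolves from a given $x_0$ by
\begin{equation*}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad 0\le t<T,
\end{equation*}
where $A[i,j]$ and $B[i,j]$ vanish if $\dist(i,j)>1$. A controller $ALG$ pays
\begin{equation*}
\cost(ALG):=\sum_{t=0}^{T}f_t(x_t)+\sum_{t=0}^{T-1}c_{t+1}(u_t).
\end{equation*}
The costs are separable: $f_t(x)=\sum_i f_t[i](x[i])$, and likewise for $c_t$. Write $OPT$ for the best control sequence in hindsight. The dynamic regret is
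\[
\Reg(ALG):=\cost(ALG)-\cost(OPT).
\]
Throughout, $D$ denotes any upper bound on $\max_t\norm{w_t}$.

\begin{definition}
Let $L>1$ and $\gamma\in(0,1)$. A pair $(A,B)$ is $(L,\gamma)$-stabilizable if some $K$ with $\norm K\le L$ satisfies $\norm{(A-BK)^t}\le L\gamma^t$ for all $t\ge0$.
\end{definition}

\subsection{Convex Conjugates}
We use the following standard fact \cite[Theorem 5.26]{Beck} about a convex function $g:\mathbb R^n\to\mathbb R$. If $g$ is $\mu$-strongly convex, then $g^*$ is $1/\mu$-smooth. If $g$ is $L$-smooth, then $g^*$ is $1/L$-strongly convex. When both hold, $\nabla g^*=(\nabla g)^{-1}$, so $g^*$ is $C^2$ whenever $g$ is.

\section{Background}

\subsection{Centralized Predictive Control}
At time $t$ and state $x$, PC with horizon $\ell$ and terminal cost $F$ solves
\begin{align}
\min_{y,v}\ \ &\sum_{\tau=0}^{\ell-1}\big(f_{t+\tau}(y_\tau)+c_{t+\tau+1}(v_\tau)\big)+F(y_\ell)\label{eq:pc}\\
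\mathrm{s.t.}\ \ &y_0=x,\quad y_{\tau+1}=Ay_\tau+Bv_\tau+w_{t+\tau}\quad(0\le\tau<\ell).\nonumber
\end{align}
The case with $\ell=T-t$ and terminal cost $f_T$ is the \emph{clairvoyant problem}. Denote its value by $V_t(x)$ and its first control $v_0$ by $\pi_t(x)$. Then $V_T=f_T$, $V_0(x_0)=\cost(OPT)$, and
\begin{equation}\label{eq:bellman}
V_t(x)=\min_u\big\{f_t(x)+c_{t+1}(u)+V_{t+1}(Ax+Bu+w_t)\big\},
\end{equation}
with the minimum attained at $\pi_t(x)$. Following \cite{Lin22}, the \emph{per-step error} of a controller is
\[
e_t:=\norm{u_t-\pi_t(x_t)}.
\]

\subsection{Prior Results}
The only proof of \cite[Theorem 1]{XKQ} that we know is the original one. It compares $DTPC_k$ with centralized PC through the decay of inverse KKT matrices \cite{SAZ,Shin}. It then applies the perturbation theorem for terminally constrained problems \cite[Theorem 3.3]{Lin21} to derive $k$-term recursions for the state in three time regimes. Regret requires a further comparison with the offline trajectory and a lemma that recovers controls from states. The pipeline of \cite{Lin22} offers another route to regret, but it takes perturbation bounds as input. We use none of these results.

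Our ingredients have precedents. Deriving decay from a rapidly converging local approximation goes back at least to Demko, Moss, and Smith \cite{DMS}. Locality of linearly constrained convex programs is studied in \cite{RT,Brown}. In particular, \cite{Brown} bounds the error of a local subproblem at a rate set by the condition number of the dual Hessian, and it is the closest antecedent of our Step 1. Dual gradient methods are well known to be distributed and linearly convergent \cite{NN}. That a few gradient steps need only a short look-ahead is the design principle of \cite{LQL,LCL}. Truncation in both space and time is analyzed for online convex optimization in \cite{LPC}.

The use of stabilizability to bound the constraint matrix from below is from \cite{Shin}, and the value function is the classical Lyapunov function for PC \cite{Mayne}. Our Step 3 is the performance difference identity \cite{KL}, which gives a quadratic regret formula for linear-quadratic problems in \cite{ZLL}. What we add is the combination of these ideas into a direct proof for $DTPC_k$.

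\section{Algorithm Design}
We recall the algorithm of \cite{XKQ}, which we do not modify. Dual ascent appears only in the analysis.

\begin{definition}
The $(i,\kappa)$-truncation $M^{(i,\kappa)}$ of a matrix or vector $M$ is obtained by zeroing every block row $j$ with $\dist(i,j)>\kappa$.
\end{definition}

Fix integers $1\le k\le T$ and $\kappa\ge0$. At time $t$, the \emph{local problem} of node $i$ is \eqref{eq:pc} with $A$, $B$, $x=x_t$, and the disturbances all replaced by their $(i,\kappa)$-truncations. If $t<T-k$, it has horizon $k$ and terminal cost $F$. Otherwise it has horizon $T-t$ and terminal cost $f_T$. Under $DTPC_k$, each node $i$ solves its local problem and applies $u_t[i]:=v_0[i]$.

\section{Main Results}

\subsection{Exact Forecast}

\begin{assumption}\label{as:sys}
We have $\norm A,\norm B\le L$. There is $\kappa_0$ such that $(A^{(i,\kappa)},B^{(i,\kappa)})$ is $(L,\gamma)$-stabilizable whenever $i\in\mathcal V$ and $\kappa\ge\kappa_0$.
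\end{assumption}
Taking $\kappa$ large shows that $(A,B)$ itself is $(L,\gamma)$-stabilizable. In \cite{XKQ}, controllability and a bound on $\norm{B^\dagger}$ are assumed as well.

\begin{assumption}\label{as:cost}
The functions $f_t$, $c_t$, and $F$ are $C^2$, $\mu$-strongly convex, $L$-smooth, nonnegative, and zero at the origin. Moreover, $F(x)$ depends only on $\norm x$.
\end{assumption}

\begin{assumption}\label{as:graph}
For all $i$ and $d\ge0$, at most $p(d)$ nodes lie at distance $d$ from $i$, where $(\log p(d))/d\to0$.
\end{assumption}

The constants of \cite{XKQ} are\footnote{The denominator of $\mu_J$ is printed in \cite{XKQ} as $L^2(1-L^2)$, which is negative. We use the value in the result quoted there, \cite[(3.1a)]{Shin}. The proof is unchanged if the misprint is read as $L^2(1+L^2)$.}
\begin{gather*}
L_H:=2L+1,\qquad \mu_J:=\frac{(1-\gamma)^2}{L^2(1+L)^2},\\
\frac1{\mu_H}:=\frac1\mu+\Big(1+\frac{L_H}{\mu}\Big)^2\frac{L_H}{\mu_J},\\
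\rho:=\Big(\frac{L_H^2-\mu_H^2}{L_H^2+\mu_H^2}\Big)^{1/2},\quad
\alpha:=\frac{L_H}{\mu_H^2\rho},\quad \delta_{\mathcal S}:=\frac{1+\rho}2,\\
P:=\sup_{d\ge0}\Big(\frac{\rho}{\delta_{\mathcal S}}\Big)^dp(d),\qquad
\Gamma:=\frac{4\alpha^2\delta_{\mathcal S}LP^2p(1)}{(1-\delta_{\mathcal S})^2}.
\end{gather*}

\begin{theorem}[{\cite[Theorem 1]{XKQ}}]\label{thm:main}
Let Assumptions \ref{as:sys}--\ref{as:graph} hold, and let $\sum_{\tau=0}^{k-1}\norm{w_{t+\tau}}\le D_k$ for $0\le t\le T-k$. Take any $C\ge\Gamma$ and $\delta\in[\delta_{\mathcal S},1)$, and put $\xi:=1-\sqrt\delta$ and $W:=10C^3LND_k/(1-\delta)^2$. Suppose that $\kappa\ge\kappa_0$ and
\begin{equation}\label{eq:thresholds}
\kappa\ge\frac{\log\frac{(1-\sqrt\delta)(1-\delta)}{2C^2LN}}{\log\delta},\qquad
k\ge\frac{2\log\frac{\delta^{5/2}(1-\delta)}{4C^3}}{\log\delta}.
\end{equation}
Then the states of $DTPC_k$ satisfy, for $t\le T-k$,
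\begin{equation}\label{eq:iss1}
\norm{x_t}\le\frac C\xi(1-\xi)^{\max(0,t-k)}\norm{x_0}+\frac W\xi,
\end{equation}
and, for $T-k<t\le T$,
\begin{equation}\label{eq:iss2}
\norm{x_t}\le\frac{C^2}{\xi^2}(1-\xi)^{T-2k}\delta^{t+k-T}\norm{x_0}+\frac{2CW}{\xi^2}.
\end{equation}
With $\eta:=\max(\delta^k,\delta^\kappa)$, the regret satisfies
\begin{multline}\label{eq:reg}
\Reg(DTPC_k)=O\bigg(\Big[\Big(D_k+\frac{\norm{x_0}+D_k}{\xi^2}\Big)^2\delta^\kappa\\
+\Big(D_k+\frac{\delta^k(\norm{x_0}+D_k)}{\xi}\Big)^2\delta^k\Big]T+\eta\norm{x_0}^2\bigg),
\end{multline}
where the implied constant depends only on $L$, $\mu$, and $\gamma$.
\end{theorem}

The statement in \cite{XKQ} is the case $C=\max(\Omega,\Gamma)$, $\delta=\max(\delta_{\mathcal S},\delta_{\mathcal T})$, where $\Omega$ and $\delta_{\mathcal T}<1$ come from \cite{Lin21}. Their values play no role here.

We obtain Theorem \ref{thm:main} from a sharper bound governed by a single condition number $Q$. Define
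\[
\Lambda:=\frac{L^3(1+L^2)}{(1-\gamma)^2},\quad Q:=\frac{(2L+1)^2\Lambda}{\mu},\quad q:=1-\frac1Q.
\]
Since $\Lambda\ge L\ge\mu$, we have $Q\ge(2L+1)^2\ge9$. Let $r:=\min(k,\kappa)$, let $\nu(d)$ be the largest number of nodes in a ball of radius $d$, and put
\begin{equation}\label{eq:eps}
\eps:=2\sum_{m\ge\lfloor r/2\rfloor}q^m\sqrt{(2m+1)\,\nu(2m+1)}.
\end{equation}

\begin{theorem}\label{thm:sharp}
Let Assumptions \ref{as:sys} and \ref{as:cost} hold. If $\kappa\ge\kappa_0$ and $\eps\le Q^{-2}$, then $DTPC_k$ satisfies
\begin{gather}
\norm{x_t}\le Qq^t\norm{x_0}+Q^4D\qquad(0\le t\le T),\label{eq:sharpiss}\\
\Reg(DTPC_k)\le4\mu Q^9\eps^2\big(\norm{x_0}^2+TD^2\big).\label{eq:sharpreg}
\end{gather}
\end{theorem}

On any graph $\nu\le N$, so $\eps$ decays exponentially in $r$. Assumption \ref{as:graph} makes this decay uniform in $N$.

\subsection{Uncertain Forecast Case}
Now let $f_t$, $c_{t+1}$, and $w_t$ depend on a parameter with true value $\theta_t^*$. The algorithm $uDTPC_k$ of \cite{XKQ} acts as $DTPC_k$, but at time $t$ it uses forecasts $\theta_{t+n|t}$ for $0\le n\le\min(k,T-t)$. Put $\phi_{t+n|t}:=\norm{\theta_{t+n|t}-\theta^*_{t+n}}$ for these $n$, and $\phi_{t+n|t}:=0$ for larger $n$. Let $\Phi_n:=\sum_{t<T}\phi_{t+n|t}^2$.

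\begin{assumption}\label{as:unc}
For every parameter value, the stage costs are separable, Assumption \ref{as:cost} holds, and $\norm{w_t}\le D$. The quantities $w_t$, $\nabla^2f_t(x)$, and $\nabla^2c_t(u)$ are $L$-Lipschitz in the parameter.
\end{assumption}

\begin{theorem}\label{thm:unc}
Let Assumptions \ref{as:sys} and \ref{as:unc} hold and let $\kappa\ge\kappa_0$. Suppose that, for all $t<T$,
\[
\eps_t:=\eps+2Q^4\sum_{n=0}^kq^{\lfloor n/2\rfloor}\phi_{t+n|t}\le Q^{-2}.
\]
Then $uDTPC_k$ satisfies \eqref{eq:sharpiss} with $D+1$ in place of $D$, and its regret is at most
\[
4\mu Q^9(\norm{x_0}+D+1)^2\Big(T\eps^2+8Q^9\sum_{n=0}^kq^{\lfloor n/2\rfloor}\Phi_n\Big).
\]
\end{theorem}

This is a counterpart of the extension in \cite[Theorem 2]{XKQ}, with its own smallness condition and constants. It is linear in the $\Phi_n$ and has no term of the form $\sqrt{T\Phi_n}$.

\section{Proof}
This section proves Theorems \ref{thm:main} and \ref{thm:sharp}. Theorem \ref{thm:unc} is proved in the Appendix. The plan is as follows.

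\textbf{Step 1}: Bound the per-step error by running dual ascent on the local and clairvoyant problems side by side.

\textbf{Step 2}: Deduce ISS, with the square root of the undisturbed value function as a Lyapunov function.

\textbf{Step 3}: Deduce the regret bound by summing \eqref{eq:bellman} along the trajectory.

These steps prove Theorem \ref{thm:sharp}. Theorem \ref{thm:main} then follows by comparing constants.

\subsection{Proof of Step 1}
This step establishes the following estimate.

\begin{theorem}\label{thm:step}
Under Assumptions \ref{as:sys} and \ref{as:cost}, and for $\kappa\ge\kappa_0$, the per-step error of $DTPC_k$ satisfies $e_t\le\eps(\norm{x_t}+D)$.
\end{theorem}

Every local or clairvoyant problem has the form
\begin{equation}\label{eq:abstract}
\min_z\ g(z)\quad\mathrm{s.t.}\quad Jz=b.
\end{equation}
Here $z=(y,v)$, $g$ is the total cost, $b=(x,w_t,\dots,w_{t+\ell-1})$, and
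\[
(Jz)_0=y_0,\qquad (Jz)_{\tau+1}=y_{\tau+1}-Ay_\tau-Bv_\tau,
\]
with $A$, $B$, and $b$ truncated in the local case. In the two lemmas below, $b$ may be arbitrary. \emph{Dual ascent} from $\lambda^0$, with step $h:=\mu/(2L+1)^2$, is the iteration
\begin{equation}\label{eq:ascent}
z^m=\nabla g^*(J^\top\lambda^m),\qquad\lambda^{m+1}=\lambda^m+h(b-Jz^m).
\end{equation}
Since $\nabla g(0)=0$, the start $\lambda^0=0$ gives $z^0=0$.

\begin{lemma}[Contraction]\label{lem:contract}
The iterates $(z^m,\lambda^m)$ converge to the solution $z$ of \eqref{eq:abstract} and its multiplier $\lambda$, and
\begin{equation}\label{eq:increment}
\norm{z^{m+1}-z^m}\le q^m\norm{b-Jz^0}.
\end{equation}
The optimal value is a $\Lambda$-smooth function of $b$.
\end{lemma}

\begin{proof}
Truncation does not increase norms, so $\norm J\le2L+1$. Given any $\lambda$, solve $Jz=\lambda$ with the stabilizing feedback $v_\tau=-Ky_\tau$. Then $y_\tau=\sum_{s\le\tau}(A-BK)^{s}\lambda_{\tau-s}$, so $\norm y\le\frac{L}{1-\gamma}\norm\lambda$ and $\norm z^2\le(1+L^2)\norm y^2\le\frac\Lambda L\norm\lambda^2$. From $\norm\lambda^2=\langle z,J^\top\lambda\rangle$ we get
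\[
\norm{J^\top\lambda}^2\ge(L/\Lambda)\norm\lambda^2.
\]
Hence $\psi(\lambda):=g^*(J^\top\lambda)$ satisfies $\Lambda^{-1}I\preceq\nabla^2\psi\preceq h^{-1}I$.

The update in \eqref{eq:ascent} is the map $\lambda\mapsto\lambda+h(b-\nabla\psi(\lambda))$. Its Jacobian lies between $0$ and $(1-h/\Lambda)I=qI$, so it is a $q$-contraction. Thus $\norm{\lambda^{m+1}-\lambda^m}\le q^mh\norm{b-Jz^0}$. The map $\lambda^m\mapsto z^m$ has Lipschitz constant at most $(2L+1)/\mu\le1/h$, which gives \eqref{eq:increment}.

At the fixed point, $Jz=b$ and $\nabla g(z)=J^\top\lambda$, so $z$ is optimal. Also $\nabla\psi(\lambda)=b$, so the optimal value is $g(z)=\langle\lambda,b\rangle-\psi(\lambda)=\psi^*(b)$. This is $\Lambda$-smooth because $\psi$ is $1/\Lambda$-strongly convex.
\end{proof}

Call a pair $(\tau,j)$ with $0\le\tau\le\ell$ and $j\in\mathcal V$ a \emph{site}. It carries the entries of $y$, $v$, $b$, and $\lambda$ with time index $\tau$ and node index $j$. The distance between $(\tau,j)$ and $(\tau',j')$ is $\max(|\tau-\tau'|,\dist(j,j'))$. For a set $S$ of sites, $S(d)$ is the set of sites within distance $d$ of $S$, and a subscript $S$ denotes restriction to $S$.

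\begin{lemma}[Locality]\label{lem:local}
Suppose $g$ is a sum of terms that each involve a single site. Let $S$ be a set of sites and $M\ge0$.

(a) If $\lambda^0=0$, then $z^M_S$ is determined by the parts of $g$, $J$, and $b$ on the sites at distance less than $2M$ from $S$.

(b) For every $\lambda^0$,
\[
\norm{(z-z^M)_S}\le\sum_{m\ge M}q^m\norm{(b-Jz^0)_{S(2m+1)}}.
\]
\end{lemma}

\begin{proof}
The map $\nabla g^*$ acts site by site, and $J$ and $J^\top$ couple only sites at distance at most one. For $m\ge1$, the iteration reaches $z^m$ from $\lambda^1$ with $2m-1$ multiplications by $J$ or $J^\top$. So $z^m_S$ is determined by the parts of $\lambda^1$, $g$, $J$, and $b$ on $S(2m-1)$. If $\lambda^0=0$, then $z^0=0$ and $\lambda^1=hb$, which proves (a).

For (b), fix $m\ge0$ and replace $b$ by $Jz^0$ outside $S(2m+1)$. This does not change $z^0$, nor $\lambda^1$ on $S(2m+1)$. Hence it changes neither $z^m_S$ nor $z_S^{m+1}$. Applying \eqref{eq:increment} to the modified problem gives
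\[
\norm{(z^{m+1}-z^m)_S}\le q^m\norm{(b-Jz^0)_{S(2m+1)}}.
\]
Now sum over $m\ge M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:step}]
Fix $t$ and $i$. If the local problem has terminal cost $F$, we first make it separable. As $F$ is radial, at the optimal terminal state we have $\nabla F(y_k)=sy_k$ for some $s\in[\mu,L]$. Replacing $F$ by $\frac s2\norm{\cdot}^2$ preserves the optimality conditions at the solution, and hence the solution. After this replacement, Lemma \ref{lem:local} applies.

Let $S_i:=\{(0,i)\}$ and $M:=\lfloor r/2\rfloor$. Run dual ascent from $\lambda^0=0$ on the local problem and on the clairvoyant problem at $x_t$. The two problems coincide on the sites at distance less than $r$ from $S_i$. By Lemma \ref{lem:local}(a), their $M$-th iterates agree on $S_i$.

Let $b$ be the right-hand side of the clairvoyant problem. The local right-hand side arises from $b$ by deleting or zeroing entries. So Lemma \ref{lem:local}(b), applied to both runs, gives
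\[
\norm{u_t[i]-\pi_t(x_t)[i]}\le2\sum_{m\ge M}q^m\norm{b_{S_i(2m+1)}}.
\]
A site lies in at most $\nu(d)$ of the sets $S_i(d)$, and in none if $\tau>d$. Therefore, for $d\ge1$,
\begin{align*}
\sum_i\norm{b_{S_i(d)}}^2&\le\nu(d)\big(\norm{x_t}^2+dD^2\big)\\
&\le d\,\nu(d)(\norm{x_t}+D)^2.
\end{align*}
The triangle inequality in $\ell^2(\mathcal V)$ and \eqref{eq:eps} finish the proof.
\end{proof}

\subsection{Proof of Step 2 (ISS)}
By Theorem \ref{thm:step}, the bound \eqref{eq:sharpiss} is a case of the next result.

\begin{theorem}\label{thm:iss}
Under Assumptions \ref{as:sys} and \ref{as:cost}, any controller with $e_t\le Q^{-2}(\norm{x_t}+D)$ for all $t<T$ satisfies \eqref{eq:sharpiss}.
\end{theorem}

\begin{proof}
Let $\bar V_t$ and $\bar\pi_t$ be $V_t$ and $\pi_t$ with all disturbances set to zero. Start dual ascent for the clairvoyant problem from the multiplier of the undisturbed one. Then $z^0$ is the undisturbed solution and $b-Jz^0=(0,w_t,\dots,w_{T-1})$. Lemma \ref{lem:local}(b) with $M=0$ and $S=\{0\}\times\mathcal V$ gives
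\begin{equation}\label{eq:feedforward}
\norm{\pi_t(x)-\bar\pi_t(x)}\le\sum_{m\ge0}q^m\sqrt{2m+1}\,D\le Q^2D,
\end{equation}
since $\sqrt{2m+1}\le m+1$ and $\sum_m(m+1)q^m=Q^2$.

Put $U_t:=(2\bar V_t/\mu)^{1/2}$ and $a:=\sqrt{\Lambda/\mu}=\sqrt Q/(2L+1)$. The function $\bar V_t$ is nonnegative and, by Lemma \ref{lem:contract}, $\Lambda$-smooth. So $\norm{\nabla\bar V_t}^2\le2\Lambda\bar V_t$, and
\begin{align*}
\bar V_t(x+\Delta)&\le\bar V_t(x)+\norm{\nabla\bar V_t(x)}\norm\Delta+\tfrac\Lambda2\norm\Delta^2\\
&\le\Big(\sqrt{\bar V_t(x)}+\sqrt{\Lambda/2}\,\norm\Delta\Big)^2.
\end{align*}
That is, $U_t$ is $a$-Lipschitz. As $\bar V_t\ge f_t$ and $\bar V_t(0)=0$, we also have $\norm x\le U_t(x)\le a\norm x$.

Let $x^+:=Ax_t+B\bar\pi_t(x_t)$. By \eqref{eq:bellman} for $\bar V_t$,
\[
U_{t+1}(x^+)^2\le U_t(x_t)^2-\norm{x_t}^2\le(1-a^{-2})U_t(x_t)^2.
\]
Since $a^{-2}\ge4/Q$, this gives $U_{t+1}(x^+)\le(1-2/Q)U_t(x_t)$. By \eqref{eq:feedforward}, the true next state satisfies
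\begin{align*}
\norm{x_{t+1}-x^+}&\le L(e_t+Q^2D)+D\\
&\le L\big(Q^{-2}U_t(x_t)+3Q^2D\big).
\end{align*}
Because $U_{t+1}$ is $a$-Lipschitz and $aL\le Q/3$, we conclude that
\[
U_{t+1}(x_{t+1})\le q\,U_t(x_t)+Q^3D.
\]
Iterating yields $\norm{x_t}\le aq^t\norm{x_0}+Q^4D$, and $a\le Q$.
\end{proof}

\subsection{Proof of Step 3 (Regret)}

\begin{theorem}\label{thm:regret}
Under Assumptions \ref{as:sys} and \ref{as:cost}, every controller has regret at most $\frac{\mu Q}2\sum_{t<T}e_t^2$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:contract}, the function of $u$ minimized in \eqref{eq:bellman} is smooth with constant $L+L^2\Lambda\le\mu Q$. Its gradient vanishes at $\pi_t(x)$. Taking $x=x_t$ and $u=u_t$ gives
\[
f_t(x_t)+c_{t+1}(u_t)+V_{t+1}(x_{t+1})-V_t(x_t)\le\tfrac{\mu Q}2e_t^2.
\]
Summed over $t<T$, the left side telescopes to the regret.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
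Theorems \ref{thm:step} and \ref{thm:iss} give \eqref{eq:sharpiss}, and with it $e_t\le\eps(Qq^t\norm{x_0}+2Q^4D)$. Hence
\[
\sum_{t<T}e_t^2\le\eps^2\big(2Q^3\norm{x_0}^2+8Q^8TD^2\big),
\]
and Theorem \ref{thm:regret} gives \eqref{eq:sharpreg}.
\end{proof}

It remains to translate into the constants of \cite{XKQ}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\mu_J\le L/\Lambda$ and $\mu\le L$,
\[
\frac{L_H}{\mu_H}\ge\frac{L_H^4}{\mu^2\mu_J}\ge\frac{QL_H^2}{\mu L}\ge4Q.
\]
It follows that $\rho^4\ge(1-\frac1{8Q^2})^2\ge q$, that $1-\delta_{\mathcal S}\le1/Q$, and that $\alpha\rho\ge Q^2/L_H\ge Q$. Also $P\ge p(0)\ge1$ and $4\delta_{\mathcal S}Lp(1)\ge1$. Therefore
\begin{equation}\label{eq:gamma}
\Gamma\ge\frac{Q^2P^2}{\rho^2(1-\delta_{\mathcal S})^2}\ge\max\Big(Q^4,\ \frac{4\sqrt P}{\rho^2(1-\rho)^2}\Big).
\end{equation}
From $p(d)\le P\rho^{-d}$ we get $\nu(2m+1)\le(2m+2)P\rho^{-2m-2}$. Inserting this and $q\le\rho^4$ in \eqref{eq:eps}, we find
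\[
\eps\le\frac{4\sqrt P}\rho\sum_{m\ge\lfloor r/2\rfloor}(m+1)\rho^{3m}\le\frac{4\sqrt P\rho^{r-2}}{(1-\rho)^2}\le C\delta^r.
\]
The second inequality uses $\rho^{2m}\le\rho^{r-1}$, and the third uses \eqref{eq:gamma}. The thresholds \eqref{eq:thresholds} imply $\eta=\delta^r\le C^{-2}$. Hence $\eps\le1/C\le Q^{-2}$ and $\eps^2\le\eta$, and Theorem \ref{thm:sharp} applies with $D=D_k$.

As $q\le\sqrt\delta=1-\xi$ and $Q^4\le C$, the bound \eqref{eq:sharpiss} gives $\norm{x_t}\le C(1-\xi)^t\norm{x_0}+W$. This implies \eqref{eq:iss1}. It also implies \eqref{eq:iss2}, because for $t\le T$
\[
(1-\xi)^{T-2k}\delta^{t+k-T}=(1-\xi)^{2t-T}\ge(1-\xi)^t.
\]
Finally, \eqref{eq:sharpreg} bounds the regret by
\[
4\mu Q^9\big((\delta^\kappa+\delta^k)D_k^2T+\eta\norm{x_0}^2\big),
\]
which implies \eqref{eq:reg}.
\end{proof}

\section{Conclusion}
The stability and regret guarantee of Xu, Kar, and Qu follows from two properties of dual ascent: it contracts, and it moves information at bounded speed. Space and time enter in the same way, so a node's action can be compared directly with the clairvoyant one. We made no attempt to optimize the powers of $Q$. State and input constraints are not covered, since they can destroy the strong convexity of $\psi$ in Lemma \ref{lem:contract}. They are a natural next case to study.

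\begin{thebibliography}{99}
\bibitem{SAZ} S. Shin, M. Anitescu, and V. M. Zavala, ``Exponential decay of sensitivity in graph-structured nonlinear programs,'' \emph{SIAM J. Optim.}, vol. 32, 2022.
\bibitem{Shin} S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, ``Near-optimal distributed linear-quadratic regulator for networked systems,'' arXiv:2204.05551, 2022.
\bibitem{Zhou} C. Zhou and J. Matias, ``Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis,'' arXiv:2610.11699, 2026.
\bibitem{Lin21} Y. Lin, Y. Hu, H. Sun, G. Shi, G. Qu, and A. Wierman, ``Perturbation-based regret analysis of predictive control in linear time varying systems,'' arXiv:2106.10497, 2021.
\bibitem{Lin22} Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman, ``Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity,'' arXiv:2210.12312, 2022.
\bibitem{XKQ} E. Xu, S. Kar, and G. Qu, ``Distributed truncated predictive control for networked systems under uncertainty: Stability and near-optimality guarantee,'' arXiv:2310.06194, 2023.
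\bibitem{Beck} A. Beck, \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{DMS} S. Demko, W. F. Moss, and P. W. Smith, ``Decay rates for inverses of band matrices,'' \emph{Math. Comp.}, vol. 43, pp. 491--499, 1984.
\bibitem{RT} P. Rebeschini and S. Tatikonda, ``Locality in network optimization,'' arXiv:1509.06246, 2015.
\bibitem{Brown} R. Brown, F. Rossi, K. Solovey, M. T. Wolf, and M. Pavone, ``On local computation for optimization in multi-agent systems,'' arXiv:2002.12313, 2020.
\bibitem{NN} I. Necoara and V. Nedelcu, ``On linear convergence of a distributed dual gradient algorithm for linearly constrained separable convex problems,'' arXiv:1406.3720, 2014.
\bibitem{LQL} Y. Li, G. Qu, and N. Li, ``Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit,'' arXiv:1801.07780, 2018.
\bibitem{LCL} Y. Li, X. Chen, and N. Li, ``Online optimal control with linear dynamics and predictions: Algorithms and regret analysis,'' arXiv:1906.11378, 2019.
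\bibitem{LPC} Y. Lin, J. Gan, G. Qu, Y. Kanoria, and A. Wierman, ``Decentralized online convex optimization in networked systems,'' arXiv:2207.05950, 2022.
\bibitem{Mayne} D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, ``Constrained model predictive control: Stability and optimality,'' \emph{Automatica}, vol. 36, pp. 789--814, 2000.
\bibitem{KL} S. Kakade and J. Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{Proc. ICML}, 2002.
\bibitem{ZLL} R. Zhang, Y. Li, and N. Li, ``On the regret analysis of online LQR control with predictions,'' arXiv:2102.01309, 2021.
\end{thebibliography}

\appendix
\subsection{Proof for Uncertain Forecast Case}
\begin{proof}[Proof of Theorem \ref{thm:unc}]
Fix $t$, and write $\phi_n:=\phi_{t+n|t}$ and $X:=\norm{x_t}+D+1$. For a vector, a subscript $n$ denotes restriction to the sites with $\tau=n$. Let $(g,b)$ be the true clairvoyant problem at $x_t$, with solution $z$ and multiplier $\lambda$. Let $(\hat g,\hat b)$ be the same problem with the current forecasts substituted wherever they are available, and let $\hat z=(\hat y,\hat v)$ be its solution. The action $u_t$ is the action of $DTPC_k$ for the second problem, so Theorem \ref{thm:step} gives $\norm{u_t-\hat v_0}\le\eps X$.

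Lemma \ref{lem:local}(b) with $\lambda^0=0$ and $M=0$ gives
\[
\norm{z_n}\le\sum_{m\ge0}q^m\sqrt{4m+3}\,X\le2Q^2X.
\]
Now run dual ascent for $(\hat g,\hat b)$ from $\lambda^0=\lambda$, so that $\nabla\hat g(z^0)=\nabla g(z)$. Both $\nabla g$ and $\nabla\hat g$ vanish at the origin. Using strong convexity at stage $n$, and then integrating the Hessians along the segment from $0$ to $z_n$, we get
\[
\mu\norm{z^0_n-z_n}\le\norm{(\nabla g(z)-\nabla\hat g(z))_n}\le L\phi_n\norm{z_n}.
\]
Since $(2L+1)L/\mu\le Q/3$, it follows that
\begin{equation}\label{eq:warm}
(2L+1)\norm{z^0_n-z_n}\le\tfrac23Q^3X\phi_n.
\end{equation}

The initial residual is $\hat b-Jz^0=(\hat b-b)+J(z-z^0)$. Here $\hat b_0=b_0$ and $\norm{\hat b_{n+1}-b_{n+1}}\le L\phi_n\le\frac13Q^3X\phi_n$. The rows of $J$ with $\tau\le2m+1$ involve only variables with $\tau\le2m+1$. So, on these sites, the residual has norm at most $Q^3X\sum_{n\le2m+1}\phi_n$. By Lemma \ref{lem:local}(b),
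\begin{align*}
\norm{\hat z_0-z^0_0}&\le Q^3X\sum_{m\ge0}q^m\sum_{n\le2m+1}\phi_n\\
&=Q^4X\sum_nq^{\lfloor n/2\rfloor}\phi_n.
\end{align*}
Together with \eqref{eq:warm} for $n=0$ and the bound on $\norm{u_t-\hat v_0}$, this shows that $e_t\le\eps_tX$.

Theorem \ref{thm:iss}, with $D+1$ in place of $D$, now gives the ISS bound. Consequently $e_t\le2Q^4\eps_t(\norm{x_0}+D+1)$. As $\sum_nq^{\lfloor n/2\rfloor}\le2Q$, the Cauchy--Schwarz inequality gives
\[
\eps_t^2\le2\eps^2+16Q^9\sum_nq^{\lfloor n/2\rfloor}\phi_{t+n|t}^2.
\]
Summing over $t$ and applying Theorem \ref{thm:regret} proves the regret bound.
\end{proof}

\end{document}
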